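\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\PP}{\mathcal P_\lambda}

\title{On the Optimality of the Sierpi\'nski Plan without Dyadic Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize $\mathbb E[f(X)g(Y)h(Z)]$ over pairwise independent uniform random variables, for bounded nondecreasing $f,g,h$. Gvozdev and Kolesnikov proved that the Sierpi\'nski plan is optimal when $f=g=h$ is a dominated linear combination of binary digits. Such a function is centrally symmetric on every dyadic interval. We show that the plan remains optimal whenever the asymmetry of each function on each dyadic interval is bounded by its jump at the midpoint. The constant in this condition is within a factor $3/2$ of the best possible. When $g$ and $h$ are linear, we give an explicit necessary and sufficient condition on $f$. Finally, for all $f,g,h$ the Sierpi\'nski plan attains at least $0.6221\ldots$ times the maximal centered third-order moment, and this constant is sharp.
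\end{abstract}

\section{Introduction}
Three random variables may be independent in pairs although any two of them determine the third. The mixed third-order moment detects such dependence, and one may ask how large it can be when the three laws are fixed. In terms of the quantile functions $f,g,h$, this is the $(3,2)$-multistochastic Monge--Kantorovich problem
\begin{equation}\label{problem}
\int_{[0,1]^3}f(x)g(y)h(z)\,d\pi\longrightarrow\max_{\pi\in\PP},
\end{equation}
where $\PP$ consists of the probability measures whose three two-dimensional marginals equal the Lebesgue measure $\lambda^2$.

Gladkov, Kolesnikov and Zimin \cite{GKZ1} solved the problem for the cost $xyz$. The solution, unique by \cite{GKZ2}, is a measure $\pi_S$ on the Sierpi\'nski tetrahedron. Gvozdev and Kolesnikov \cite[Theorem 4.1]{GK} proved that $\pi_S$ is also optimal for $f=g=h=\sum_i a_ix_i$, where $x_i$ are the binary digits of $x$ and $a_N>\sum_{i>N}a_i$ for all $N$. Both proofs reflect a plan in the midpoints $m$ of dyadic intervals. They require that $f(m+t)+f(m-t)$ be independent of $t$ on each such interval.

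Among related works, \cite{BCRV} bounds coskewness without the independence constraint, and \cite{KST} discusses pointwise bounds for copulas with independent margins. Costs $f(x)yz$ with a step function $f$ are connected with capacity constrained transport; see \cite{KM} and \cite[Example 2.24]{GKZ2}. The following question is raised in \cite{GK}.

\medskip\noindent\textbf{Problem.} Find the value of \eqref{problem} for a bounded nondecreasing $f=g=h$, and decide for which $f$ the plan $\pi_S$ is optimal.\medskip

We prove three results on this problem. First, symmetry is not needed. By Theorem~\ref{thm:gap}, $\pi_S$ is optimal as soon as each of $f,g,h$ satisfies, on every dyadic interval,
\[
\text{total variation of }\phi+\tfrac12\,|\text{total increment of }\phi|\ \le\ f(m+)-f(m-),
\]
where $\phi(t)=f(m+t)+f(m-t)$, $t>0$. The theorem of \cite{GK} is the case in which the left side is always zero. Its functions have one parameter per binary digit, while the new class has one per dyadic point. We also obtain uniqueness and a stability estimate.

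Second, Theorem~\ref{thm:mean} answers the optimality question completely when two of the laws are uniform. The plan $\pi_S$ is optimal for $f(x)yz$ if and only if the average of $f$ over each dyadic interval, with a dyadic neighborhood of the midpoint $m$ removed, lies in $[f(m-),f(m+)]$. These are also exactly the $f$ for which $\pi_S$ is optimal with all $g,h$ from the class of \cite{GK}. Third, Theorem~\ref{thm:all} determines the centered value of \eqref{problem}, for all $f,g,h$, up to a sharp universal factor. We do not obtain an explicit necessary and sufficient condition for the cost $f(x)f(y)f(z)$.

The optimality proofs are by duality. We borrow from \cite{GK} the folding of the cube that underlies their recursive dual solution, and from \cite{GKZ1} the use of a double integral of $s\oplus t$ as a potential. The new ingredients are the correction terms for the asymmetry and their estimates.

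Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:classes} introduces the classes of functions. Sections~\ref{sec:gap} and \ref{sec:mean} prove the first two theorems, each through a primal and a dual part. Section~\ref{sec:all} treats arbitrary monotone functions.

\section{Preliminaries}\label{sec:prelim}
A \emph{dyadic interval of level $n$} is an open interval $(i2^{-n},(i+1)2^{-n})\subset(0,1)$. We regard a dyadic point $m\in(0,1)$ as two points $m-$ and $m+$, one for each binary expansion. Monotone functions take their one-sided limits there, and $f(0)=f(0+)$, $f(1)=f(1-)$. These conventions do not affect integrals with respect to $\pi\in\PP$.

\begin{definition}
Let $\oplus$ be bitwise addition modulo $2$ and put $x*y:=1-(x\oplus y)$. The \emph{Sierpi\'nski plan} $\pi_S\in\PP$ is the image of $\lambda^2$ under $(x,y)\mapsto(x,y,x*y)$. It is the only element of $\PP$ concentrated on
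\[
S:=\{(x,y,z):\ x_i+y_i+z_i\text{ is odd for all }i\}.
\]
We say that $\pi_S$ is \emph{optimal for} $(f,g,h)$ if it solves \eqref{problem}.
\end{definition}

Optimality is preserved by nonnegative linear combinations in each of the three arguments, and by bounded almost everywhere limits. A \emph{pair sum} is a function $F(x,y)+G(x,z)+H(y,z)$ with bounded Borel terms. Its integral is the same for all $\pi\in\PP$. Hence, if $D$ vanishes on $S$ and $D+c$ is a pair sum, then
\begin{equation}\label{duality}
\int c\,d\pi_S-\int c\,d\pi=\int D\,d\pi,\qquad\pi\in\PP .
\end{equation}
Also, adding constants to $f,g,h$ does not change the optimal plans.

We shall use the \emph{folded coordinates}
\[
x=\frac{1+\e_1u}2,\qquad y=\frac{1+\e_2v}2,\qquad z=\frac{1+\e_3w}2,\qquad \e_i=\pm1,\quad u,v,w\in[0,1].
\]
Put $\chi:=(1-\e_1\e_2\e_3)/2$, and call the point \emph{even} if $\chi=0$ and \emph{odd} if $\chi=1$. A point lies in $S$ if and only if it is even and $(u,v,w)\in S$. The \emph{folded halves} and the central jump of $f$ are
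\[
f^+(u):=f(\tfrac{1+u}2)-f(\tfrac12+),\qquad f^-(u):=f(\tfrac12-)-f(\tfrac{1-u}2),\qquad j_f:=f(\tfrac12+)-f(\tfrac12-).
\]
Thus $f^\pm(0)=0$ and $f(x)=\mathrm{const}+\e_1\bigl(j_f/2+f^{\e_1}(u)\bigr)$. Replacing $f$ by its \emph{reflection} $f(1)-f(1-x)$ exchanges $f^+$ and $f^-$.

Finally, let $f_n$ be the step function which, on each dyadic interval $(a,b)$ of level $n$, equals $f(a+)$ on the left half and $f(b-)$ on the right half. For monotone $f$ we have $f_n\to f$ almost everywhere. For $f(x)=x$ this step function is
\[
\rho_n(x):=\sum_{i\le n}2^{-i}x_i+2^{-n}x_{n+1},\qquad n\ge0 .
\]

\begin{lemma}\label{lem:restrict}
Let $f,g,h$ be bounded and nondecreasing, and let $\pi_S$ be optimal for $(f,g,h)$. Then it is optimal for:
\begin{enumerate}
\item[(i)] the rescaled restrictions of $f,g,h$ to the sides of any dyadic cube of positive $\pi_S$-measure;
\item[(ii)] $(f_n,g_n,h_n)$, for every $n$.
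\end{enumerate}
\end{lemma}
\begin{proof}
(i) The restriction of $\pi_S$ to such a cube is a rescaled copy of $\pi_S$. It can be replaced by a rescaled copy of any $\pi\in\PP$ without changing the marginals.

(ii) Let $N>n$, and let $\Gamma$ be the set of points whose digits $n+1,\dots,N$ are equal. It is closed under $*$. It consists of $2^{n+1}$ intervals of level $N$, one in each interval of level $n+1$, and these adjoin the endpoints of the intervals of level $n$. Put $\kappa=4^{n+1-N}$ and take $\pi\in\PP$. Remove from $\pi_S$ its restriction to $\Gamma^3$. On each cube of level $N$ in $\Gamma^3$, put a uniform measure whose mass is $\kappa$ times the $\pi$-mass of the cube of level $n+1$ containing it. The removed and the inserted measures both have two-dimensional marginals $\lambda^2|_{\Gamma^2}$, so the cost does not increase. Dividing this inequality by $\kappa$ and letting $N\to\infty$ gives $\int f_ng_nh_n\,d\pi\le\int f_ng_nh_n\,d\pi_S$.
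\end{proof}

\section{Functions with Dyadic Gaps}\label{sec:classes}
Let $f$ be bounded and nondecreasing, with Lebesgue--Stieltjes measure $\mu=df$ on $(0,1)$. For a dyadic interval $I=(m-\ell,m+\ell)$ define a signed measure on $(0,\ell)$ by
\[
\sigma_I(A):=\mu(m+A)-\mu(m-A).
\]
It is the derivative of $t\mapsto f(m+t)+f(m-t)$. We write $\|\cdot\|$ for the total variation norm.

\begin{definition}
We consider three convex cones of bounded nondecreasing functions.
\begin{enumerate}
\item $\mathcal B$ consists of the functions $\sum_ia_ix_i$ with $a_i\ge0$, $\sum_i a_i<\infty$, and $a_N\ge\sum_{i>N}a_i$ for all $N$.
\item $\mathcal G$ consists of the functions such that, for every dyadic interval $I=(m-\ell,m+\ell)$,
\begin{equation}\label{gap}\tag{Gap}
\|\sigma_I\|+\tfrac12\bigl|\sigma_I((0,\ell))\bigr|\le f(m+)-f(m-).
\end{equation}
\item $\mathcal M$ consists of the functions such that, for every such $I$ and every $\delta=2^{-k}\ell$, $k\ge1$,
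\begin{equation}\label{mean}\tag{Mean}
f(m-)\le\frac1{2(\ell-\delta)}\int_{\delta<|x-m|<\ell}f(x)\,dx\le f(m+).
\end{equation}
\end{enumerate}
\end{definition}

The cone $\mathcal B$ contains the functions of \cite{GK} and the function $x$. Both $\mathcal G$ and $\mathcal M$ are preserved by reflection and by rescaled restriction to a dyadic interval, hence by $f\mapsto f^\pm$.

\begin{proposition}\label{prop:classes}
We have $\mathcal B\subset\mathcal G\subset\mathcal M$. If $f\in\mathcal G$, then $f_n\in\mathcal G$ for all $n$.
\end{proposition}
\begin{proof}
For $f\in\mathcal B$ all $\sigma_I$ vanish. For $f\in\mathcal G$, the number $f(m+t)+f(m-t)$ differs from $f(m+)+f(m-)$ by at most $\|\sigma_I\|\le f(m+)-f(m-)$. Averaging in $t$ gives \eqref{mean}.

The measure $df_n$ arises from $df$ by moving the mass of each interval of level $n$ to its midpoint. If $I$ has level less than $n$, this replaces $\sigma_I$ by an image measure and leaves the jump at $m$ unchanged. For all other $I$ the new measure $\sigma_I$ is zero.
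\end{proof}

\begin{example}
Suppose that the jump at the midpoint of each dyadic interval is at least twice the oscillation of $f$ on either open half. Then $f\in\mathcal G$. Indeed, if the oscillations are $o_1\ge o_2$, the left side of \eqref{gap} is at most $\frac32o_1+\frac12o_2\le2o_1$. This covers the natural measure on any Cantor set in which every gap is at least twice as long as the two adjacent pieces of its generation. No relation between the pieces is required.
\end{example}

\begin{example}
Let $C_a(x)=\sum_ia^{-i}x_i$ with $a>2$. If the difference quotients of $\varphi$ lie in $[c_1,c_2]$, where $0<c_1\le c_2\le\frac{2a-1}3c_1$, then $\varphi\circ C_a\in\mathcal G$. Indeed, if $J$ is the jump of $C_a$ at the midpoint of $I$, then $dC_a$ gives mass $J/(a-2)$ to each open half. So for $\varphi\circ C_a$ the left side of \eqref{gap} is at most $\frac32(c_2-c_1)J/(a-2)\le c_1J$.
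\end{example}

\subsection{Integrals along the Sierpi\'nski Map}
For a bounded Borel function $\phi$ on $[0,1]$, put
\[
\Phi[\phi](y,z):=\int_0^y\!\!\int_0^z\phi(s*t)\,dt\,ds,\qquad \phi_L(x):=\phi(\tfrac x2),\qquad\phi_R(x):=\phi(\tfrac{1+x}2).
\]
The function $\Phi[\phi]$ is symmetric. Since $t\mapsto s*t$ preserves Lebesgue measure and $(1-s)*(1-t)=s*t$,
\begin{equation}\label{Phi1}
\Phi[\phi](y,1)=y\int\phi,\qquad \Phi[\phi](1-y,1-z)=\Phi[\phi](y,z)+(1-y-z)\int\phi .
\end{equation}
Separating the first digits, we get for $y\le\frac12$
\begin{equation}\label{Phi2}
\Phi[\phi](y,z)=
\begin{cases}
\frac14\Phi[\phi_R](2y,2z),& z\le\frac12,\\[2pt]
\frac y2\int\phi_R+\frac14\Phi[\phi_L](2y,2z-1),& z\ge\frac12.
\end{cases}
\end{equation}
Let $J_k:=(2^{-k},2^{1-k})$ for $k\ge1$.

\begin{lemma}\label{lem:Phi}
(i) If $\phi$ is nondecreasing, then $\Phi[\phi](y,z)\ge yz\int\phi$.

(ii) If $\psi$ is nondecreasing on each $J_k$ and $\int_{2^{-k}}^1\psi\ge0$ for all $k\ge1$, then $\Phi[\psi]\ge0$.
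\end{lemma}
\begin{proof}
(i) It suffices to treat dyadic step functions, and we use induction on their level. By \eqref{Phi1} we may assume $y\le\frac12$. By \eqref{Phi2}, the difference $\Phi[\phi]-yz\int\phi$ is at least $\frac12y\min(z,1-z)\bigl(\int\phi_R-\int\phi_L\bigr)\ge0$.

(ii) We have $\int\psi\ge0$. By \eqref{Phi1} and continuity we may assume $y+z<1$, and by symmetry $y\le z$. We claim that
\[
\Phi[\psi](y,z)\ge\sum_{k=1}^Kc_k\int_{J_k}\psi\qquad\text{for some }K\text{ and }\min(y,z)\ge c_1\ge\dots\ge c_K\ge0 .
\]
If $z\le\frac12$, this holds with $K=1$ and $c_1=2yz$, by \eqref{Phi2} and (i). If $z>\frac12$, we take $c_1=y$ and apply the claim to $\Phi[\psi_L](2y,2z-1)$. Its coefficients $c'_k$ give $c_{k+1}=c'_k/2\le y$. Each such step doubles $1-y-z$, so the process stops. Summation by parts now proves (ii).
\end{proof}

\begin{remark}
If $\psi$ is constant on each $J_k$, then $y\mapsto\Phi[\psi](y,1-y)$ belongs to the Takagi class. In this case (ii) corresponds to the nonnegativity criterion of Han and Schied \cite{HS}.
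\end{remark}

\section{Monge--Kantorovich Problem with Three Gap Functions}\label{sec:gap}
\subsection{Primal Problem}
For $(x,y,z)\notin S$, let $k$ be the first index for which $x_k+y_k+z_k$ is even. Let $m_x$ be the midpoint of the interval of level $k-1$ containing $x$, approached from the side of $x$. Define $m_y,m_z$ likewise, and put
\[
\omega(x,y,z):=|f(x)-f(m_x)|\,|g(y)-g(m_y)|\,|h(z)-h(m_z)|.
\]
On $S$ put $\omega:=0$.

\begin{theorem}\label{thm:gap}
Let $f,g,h\in\mathcal G$. Then for every $\pi\in\PP$
\begin{equation}\label{stability}
\int fgh\,d\pi_S-\int fgh\,d\pi\ge2\int\omega\,d\pi .
\end{equation}
In particular, $\pi_S$ is optimal. If $f,g,h$ are strictly increasing, it is the only optimal plan.
\end{theorem}
\begin{proof}
For dyadic step functions in $\mathcal G$, inequality \eqref{stability} follows from \eqref{duality} and Proposition~\ref{prop:gapdual} below. By Proposition~\ref{prop:classes} it therefore holds for $f_n,g_n,h_n$. At any fixed dyadic point, $f_n$ and $f$ have the same one-sided limits once $n$ is large. So \eqref{stability} follows by dominated convergence. If the functions are strictly increasing, then $\omega>0$ at all points outside $S$ with nondyadic coordinates. Every optimal plan is then concentrated on $S$.
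\end{proof}

The Walsh functions $w_A(x)=\prod_{i\in A}(2x_i-1)$, for finite $A\subset\mathbb N$, satisfy $w_A(x*y)=w_A(x)w_A(y)$. This gives the value of the problem.

\begin{corollary}
For $f,g,h\in\mathcal G$, the maximum in \eqref{problem} equals $\sum_A\langle f,w_A\rangle\langle g,w_A\rangle\langle h,w_A\rangle$.
\end{corollary}

\subsection{Dual Problem}
In this subsection all functions of one variable are dyadic step functions vanishing at $0$. They are not assumed monotone unless this is stated. Folding lowers the level of such a function by one, and the only function of level $0$ is zero. We construct a function $D=D[f,g,h](x,y,z)$ by induction on the level.

Given $D$, define
\begin{gather*}
K_0:=D(0,0,0),\qquad L_1(x):=D(x,0,0)-K_0,\\
B_{12}(x,y):=D(x,y,0)-L_1(x)-L_2(y)-K_0,
\end{gather*}
with $L_2,L_3,B_{13},B_{23}$ defined symmetrically. If $D+fgh$ is a pair sum, then
\begin{equation}\label{anova}
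D+fgh=B_{12}+B_{13}+B_{23}+L_1+L_2+L_3+K_0 .
\end{equation}
Write $f^e:=(f^++f^-)/2$ and $f^o:=(f^+-f^-)/2$. Let $\alpha,\beta,\gamma$ be $j_f/2,\ j_g/2,\ j_h/2$. At a point with signs $\e_1,\e_2,\e_3$ put
\[
p:=f^{\e_1},\qquad p':=f^{-\e_1},\qquad \hat p:=\tfrac12(p'-p)=-\e_1f^o ,
\]
so that $p+\hat p=f^e$. Define $q,q',\hat q$ from $g,\e_2$ and $r,r',\hat r$ from $h,\e_3$ in the same way. Set $D[0,0,0]:=0$ and
\begin{equation}\label{rec}
D[f,g,h](x,y,z):=D[p,q,r](u,v,w)+2\chi\bigl\{(\alpha+p(u))(\beta+q(v))(\gamma+r(w))+R\bigr\},
\end{equation}
where the correction for the asymmetry is
\begin{align*}
R:={}&B_{12}[p,q,\hat r](u,v)+B_{13}[p,\hat q,r](u,w)+B_{23}[\hat p,q,r](v,w)\\
&-L_1[p,\hat q,\hat r](u)-L_2[\hat p,q,\hat r](v)-L_3[\hat p,\hat q,r](w)+K_0[\hat p,\hat q,\hat r].
\end{align*}
By induction, $D$ is a step function, is trilinear in $(f,g,h)$, and vanishes on $S$. The construction commutes with permutations of the three variables. It also commutes with the simultaneous reflection of two variables and of the corresponding functions.

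\begin{lemma}\label{lem:pair}
The function $D+fgh$ is a pair sum. More precisely, let $\tilde f=\e_1(\alpha+p(u))=f-f^-(1)-\alpha$, and define $\tilde g,\tilde h$ similarly. Up to functions of one variable, $D+\tilde f\tilde g\tilde h=E_{12}(x,y)+E_{13}(x,z)+E_{23}(y,z)$, where
\begin{equation}\label{E12}
\begin{aligned}
E_{12}={}&\gamma\,p(u)q(v)+B_{12}[p,q,h^{\e_1\e_2}](u,v)+\e_2L_1[p,g^o,h^e](u)\\
&+\e_1L_2[f^o,q,h^e](v)+\e_1\e_2K_0[f^o,g^o,h^e].
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
Since $\e_1\e_2\e_3=1-2\chi$,
\[
D+\tilde f\tilde g\tilde h=\bigl[(\alpha+p)(\beta+q)(\gamma+r)-pqr\bigr]+\bigl[D[p,q,r]+pqr\bigr]+2\chi R .
\]
The first bracket is a pair sum and contributes $\gamma pq$ to $E_{12}$. By induction, the second bracket can be expanded by \eqref{anova}. We combine each of its seven terms with the matching term of $2\chi R$. For $B_{12}$ we use $r+2\chi\hat r=h^{\e_1\e_2}$. For $L_1$ we use
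\[
q\otimes r-2\chi\,\hat q\otimes\hat r=g^e\otimes h^e+\e_2\,g^o\otimes h^e+\e_3\,g^e\otimes h^o+\e_1\,g^o\otimes h^o .
\]
For $K_0$, the tensor $p\otimes q\otimes r+2\chi\,\hat p\otimes\hat q\otimes\hat r$ is the expansion of $(f^e+\e_1f^o)\otimes(g^e+\e_2g^o)\otimes(h^e+\e_3h^o)$ with the coefficient $\e_1\e_2\e_3$ replaced by $1$. Every resulting term depends on at most two of $x,y,z$. Those depending on both $x$ and $y$ are listed in \eqref{E12}.
\end{proof}

We now estimate $K_0$, $L_1$ and $B_{12}$, in this order. The corners $(1,1,1)$, $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ lie in $S$. The values of $D$ at the other corners are $K_0$ and
\[
K_1:=D(0,1,1),\qquad K_2:=D(1,0,1),\qquad K_3:=D(1,1,0).
\]
Hence $L_i(1)=-K_0$ and $B_{12}(1,1)=K_3+K_0$. Evaluating \eqref{anova} at $(1,1,1)$ gives
\begin{equation}\label{sumK}
K_0+K_1+K_2+K_3=f(1)g(1)h(1).
\end{equation}

\begin{lemma}\label{lem:K}
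If $f,g,h$ are nondecreasing, then all $K_i\ge0$. Consequently, $|K_0[f,g,h]|\le\|df\|\,\|dg\|\,\|dh\|$ for arbitrary $f,g,h$.
\end{lemma}
\begin{proof}
Each $K_i$ is the value of \eqref{rec} at an odd point with $u=v=w=1$. At such a point $D[p,q,r]$ vanishes, and trilinearity gives
\[
R=K_3[p,q,\hat r]+K_2[p,\hat q,r]+K_1[\hat p,q,r]+K_0[f^e,g^e,h^e]-K_0[p,q,r].
\]
Therefore
\begin{align*}
2R={}&K_3[p,q,r']+K_2[p,q',r]+K_1[p',q,r]+2K_0[f^e,g^e,h^e]\\
&-(K_1+K_2+K_3+2K_0)[p,q,r].
\end{align*}
By induction and \eqref{sumK}, $2R\ge-2p(1)q(1)r(1)$, so $K_i\ge0$. The second assertion follows from \eqref{sumK} by expanding $f,g,h$ in unit steps $\mathbf 1_{(s,1)}$.
\end{proof}

For a dyadic point $s$, let $\partial_s$ denote the jump in $x$ at $s$, and let $\mu=df$. For $y,z\in\{0,1\}$ put
\[
Q_{yz}=Q^s_{yz}[f,g,h]:=(-1)^{y+z+1}\,\partial_sD(\cdot,y,z).
\]
Since $D+fgh$ is a pair sum, these four numbers add up to $\mu\{s\}g(1)h(1)$.

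\begin{lemma}\label{lem:Q}
Let $f\in\mathcal G$, and let $g,h$ be nondecreasing. Then $\sum|Q_{yz}|\le2\mu\{s\}g(1)h(1)$. Consequently each $Q_{yz}$ lies in $[-\frac12,\frac32]\cdot\mu\{s\}g(1)h(1)$.
\end{lemma}
\begin{proof}
We use induction on the denominator of $s$. First let $s=\frac12$. For each corner $(y,z)$, one of the points $(\frac12\pm,y,z)$ is odd and the other is even. The number $Q_{yz}$ is the value of $D$ at the odd point minus its value at the even point. Both points have $(u,v,w)=(0,1,1)$. In the notation attached to the odd point, $R=K_1[\hat p,q,r]+K_0[\hat p,g^e,h^e]$, and the value at the even point is $K_1[p',q,r]$. Hence
\[
Q_{yz}=2\alpha(\beta+q(1))(\gamma+r(1))+2K_0[\hat p,g^e,h^e].
\]
The first terms are nonnegative, and their sum over the four corners is $2\alpha\,g(1)h(1)$. By \eqref{gap}, $\|d\hat p\|\le\alpha$. Also $g^e(1)\le g(1)/2$ and $h^e(1)\le h(1)/2$. By Lemma~\ref{lem:K}, each second term has modulus at most $\alpha g(1)h(1)/2$. Since $\mu\{s\}=2\alpha$, the claim follows.

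Now let $s\ne\frac12$. By reflection we may assume $s>\frac12$. By bilinearity we may assume that $g$ and $h$ are unit steps. Put $\kappa=\mu\{s\}$, and abbreviate $Q^{2s-1}_{yz}[f^+,\cdot,\cdot]$ to $q_{yz}[\cdot,\cdot]$. The corners $(1,1)$ and $(0,0)$ give even points, so
\[
Q_{11}=q_{11}[g^+,h^+],\qquad Q_{00}=q_{11}[g^-,h^-].
\]
The other two corners give odd points. There the jump of $R$ is
\[
q_{10}[q,\hat r]+q_{01}[\hat q,r]+q_{00}[g^e,h^e]-q_{00}[q,r].
\]
Using $\sum q_{yz}[q,r]=\kappa q(1)r(1)$, we obtain from \eqref{rec}
\begin{align*}
Q_{yz}={}&2\kappa(\beta+q(1))(\gamma+r(1))-\kappa q(1)r(1)\\
&+q_{10}[q,r']+q_{01}[q',r]+2q_{00}[g^e,h^e]-q_{00}[q,r].
\end{align*}
If $g$ or $h$ has its step at $\frac12$, all terms $q_{yz}[\cdot,\cdot]$ vanish. The four numbers $Q_{yz}$ are then nonnegative with sum $\kappa$, and we are done.

Otherwise $\beta=\gamma=0$, and exactly one pair $(g^\eta,h^\zeta)$, with $\eta,\zeta\in\{+,-\}$, has both members nonzero. Write $q_{yz}$ for the values at this pair. In some order, the four numbers $Q_{yz}$ are
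\[
\begin{array}{lllll}
q_{11},&0,&q_{10}+\frac12q_{00},&q_{01}+\frac12q_{00}&\quad\text{if }\eta=\zeta,\\[2pt]
0,&0,&\frac12q_{00},&q_{11}+q_{10}+q_{01}+\frac12q_{00}&\quad\text{if }\eta\ne\zeta.
\end{array}
\]
In both cases $\sum|Q_{yz}|\le\sum|q_{yz}|\le2\kappa$, by induction.
\end{proof}

The interval $[-\frac12,\frac32]$ explains the form of \eqref{gap}. If $g\in\mathcal G$ and $\varphi$ takes values in this interval, then $|\varphi-\frac12|\le1$, and hence
\begin{equation}\label{test}
\Bigl|\int\varphi\,dg^o\Bigr|\le\|dg^o\|+\tfrac12|g^o(1)|\le\beta .
\end{equation}
Expand the second and third arguments of $Q_{00}$ in unit steps. Lemma~\ref{lem:Q} and \eqref{test} give, for $p,g\in\mathcal G$ and any step function $\phi$,
\begin{equation}\label{Qbound}
\bigl|\partial_sL_1[p,g^o,\phi]\bigr|=\bigl|Q^s_{00}[p,g^o,\phi]\bigr|\le\beta\,\|d\phi\|\;dp\{s\}.
\end{equation}

\begin{lemma}\label{lem:B}
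Let $f,g\in\mathcal G$ and let $h$ be nondecreasing. Let $\partial_s\partial_t$ denote the mixed jump at $x=s$, $y=t$, and put $\kappa=df\{s\}\,dg\{t\}$. Then $\partial_s\partial_tB_{12}\in[-\frac12,\frac32]\cdot\kappa h(1)$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:pair} at $z=0$ gives
\[
\partial_s\partial_tB_{12}=\partial_s\partial_tE_{12}+\kappa\,(h^-(1)+\gamma).
\]
Suppose that $s,t\ne\frac12$, and let $\eta=\e_1\e_2$. Only the first two terms of \eqref{E12} contribute. By induction, $\partial_s\partial_tE_{12}=\eta\kappa(\gamma+\theta h^\eta(1))$ with $\theta\in[-\frac12,\frac32]$. So $\partial_s\partial_tB_{12}$ is $\kappa$ times $h^-(1)+2\gamma+\theta h^+(1)$ or $\kappa$ times $(1-\theta)h^-(1)$. Both factors lie in $[-\frac12,\frac32]\cdot h(1)$, because $h(1)=h^-(1)+2\gamma+h^+(1)$.

In the remaining cases it suffices to prove $|\partial_s\partial_tE_{12}|\le\kappa h^e(1)$, since $h^e(1)\le h(1)/2$ and $0\le h^-(1)+\gamma\le h(1)$. If $t=\frac12\ne s$, only the third term of \eqref{E12} contributes. By \eqref{Qbound}, its contribution has modulus at most $2\beta h^e(1)\,df\{s\}=\kappa h^e(1)$. The case $s=\frac12\ne t$ is symmetric. If $s=t=\frac12$, only the last term contributes. By Lemma~\ref{lem:K}, $4|K_0[f^o,g^o,h^e]|\le4\alpha\beta h^e(1)=\kappa h^e(1)$.
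\end{proof}

\begin{proposition}\label{prop:gapdual}
If $f,g,h\in\mathcal G$, then $D[f,g,h]\ge2\omega$.
\end{proposition}
\begin{proof}
Expand $\hat r=\pm h^o$ in unit steps. Lemma~\ref{lem:B} and \eqref{test} give $|\partial_s\partial_tB_{12}[p,q,\hat r]|\le\gamma\,dp\{s\}\,dq\{t\}$. We sum these jumps, sum the jumps in \eqref{Qbound}, and apply Lemma~\ref{lem:K}. This yields
\[
|B_{12}[p,q,\hat r](u,v)|\le\gamma\,p(u)q(v),\qquad |L_1[p,\hat q,\hat r](u)|\le\beta\gamma\,p(u),\qquad|K_0[\hat p,\hat q,\hat r]|\le\alpha\beta\gamma .
\]
The other four terms of $R$ satisfy the symmetric bounds. The seven bounds add up to $(\alpha+p)(\beta+q)(\gamma+r)-pqr$. Hence
\[
D[f,g,h](x,y,z)\ge D[p,q,r](u,v,w)+2\chi\,p(u)q(v)r(w).
\]
At an odd point, $\omega=p(u)q(v)r(w)$. At an even point, $\omega$ equals the corresponding function for $(p,q,r)$, evaluated at $(u,v,w)$. Induction completes the proof.
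\end{proof}

\section{Monge--Kantorovich Problem with One Arbitrary Function}\label{sec:mean}
\subsection{Primal Problem}
\begin{theorem}\label{thm:mean}
For a bounded nondecreasing function $f$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\pi_S$ is optimal for the cost $f(x)yz$;
\item[(ii)] $\pi_S$ is optimal for $(f,g,h)$ for all $g,h\in\mathcal B$;
\item[(iii)] $f\in\mathcal M$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i).

\emph{(i) implies (iii).} By Lemma~\ref{lem:restrict}(i), it suffices to prove \eqref{mean} for $I=(0,1)$. Fix $\delta=2^{-k-1}$ with $k\ge1$, and take $n>k$. By Lemma~\ref{lem:restrict}(ii), $\pi_S$ is optimal for $(f_n,\rho_n,\rho_n)$.

Map $(x,y,z)$ to $(\xi,Y,Z)$, where $\xi$ is the interval of level $n+1$ containing $x$, $Y=\rho_n(y)$ and $Z=\rho_n(z)$. Every pairwise independent coupling of the laws of $\xi,Y,Z$ lifts to an element of $\PP$: take the three coordinates conditionally independent and uniform on the fibers. So the image of $\pi_S$ solves a finite linear program. By linear programming duality there are $F,G,H$ such that
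\[
F(\xi,Y)+G(\xi,Z)+H(Y,Z)\ge f_n(\xi)YZ,
\]
with equality on the image of $S$.

For a rectangle $P$ with vertices in $(2^{-n}\mathbb Z)^2$, let $H(P)$ be the mixed increment of $H$ over $P$, and let $|P|$ be its area. If, for some $\xi$, equality holds at the lower left and upper right vertices of $P$, then $H(P)\le f_n(\xi)|P|$. If it holds at the other two vertices, then $H(P)\ge f_n(\xi)|P|$.

First let $P$ be a cell of the grid. The map $(s,t)\mapsto s*t$ sends it onto an interval $(a,b)$ of level $n$. Taking for $\xi$ the two halves of $(a,b)$ gives $f(a+)|P|\le H(P)\le f(b-)|P|$. Each interval $(a,b)$ arises from $2^n$ cells. Hence every grid rectangle satisfies
\[
\Bigl|H(P)-\iint_Pf(s*t)\,ds\,dt\Bigr|\le2^{-n}\bigl(f(1)-f(0)\bigr).
\]

Next take $P=[\frac12-\delta,\frac12+\delta]\times[\delta,1-\delta]$. The even points with $u=0$, $v=2\delta-$ and $w=1-v$ lie in $S$. They give equality at the lower left and upper right vertices of $P$ for $\xi\ni\frac12+$, and at the other two vertices for $\xi\ni\frac12-$. Thus $f(\frac12-)|P|\le H(P)\le f(\frac12+)|P|$. Letting $n\to\infty$, we see that the average of $f(s*t)$ over $P$ lies in $[f(\frac12-),f(\frac12+)]$.

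For $|s-\frac12|<\delta$, the measure preserving bijection $t\mapsto s*t$ sends $(0,\delta)\cup(1-\delta,1)$ onto $(\frac12-\delta,\frac12+\delta)$, up to a null set. So this average is the average of $f$ over $\{|x-\frac12|>\delta\}$, which proves \eqref{mean}.

\emph{(iii) implies (ii).} By \eqref{duality} and Proposition~\ref{prop:meandual} below, $\pi_S$ is optimal for $(f,\rho_n,\rho_k)$ for all $n,k\ge0$. Let $g=\sum_ia_ix_i\in\mathcal B$ and $A_n=\sum_{i>n}a_i$. Comparing the coefficients of the digits gives
\[
g_N=\sum_{n<N}2^n(a_{n+1}-A_{n+1})\,\rho_n+2^NA_N\,\rho_N ,
\]
and all the coefficients on the right are nonnegative. The same holds for $h$. It remains to let $N\to\infty$.
\end{proof}

\begin{corollary}\label{cor:sharp}
If the right side of \eqref{gap} is multiplied by any $\kappa>\frac32$, then Theorem~\ref{thm:gap} becomes false, even for $f=g=h$.
\end{corollary}
\begin{proof}
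Let $\theta=\frac3{2\kappa}<1$. Put $f(x)=x$ on $(0,\frac12)$ and $f=A+\theta\mathbf 1_{(3/4,1)}+\mathbf 1_{(7/8,1)}$ on $(\frac12,1)$. For large $A$ the relaxed condition holds on every dyadic interval. The average of $f$ over $(\frac12,\frac58)\cup(\frac78,1)$ is $A+\frac{1+\theta}2>f(\frac34+)$. By Theorem~\ref{thm:mean}, $\pi_S$ is not optimal for the problem restricted to $(\frac12,1)\times(0,\frac12)^2$. By Lemma~\ref{lem:restrict}(i), it is not optimal for $(f,f,f)$.
\end{proof}

\subsection{Dual Problem}
Put $\rho_{-1}\equiv1$, and set $D_{n,k}[f]:=0$ if $\min(n,k)=-1$. For $n,k\ge0$ write
\[
Y=\rho_n(y),\qquad Z=\rho_k(z),\qquad V=\rho_{n-1}(v),\qquad W=\rho_{k-1}(w),
\]
so that $Y=(1+\e_2V)/2$ and $Z=(1+\e_3W)/2$. With $\e=\e_1$, $j=j_f$ and $D'=D_{n-1,k-1}$, define
\begin{equation}\label{rec2}
4D_{n,k}[f](x,y,z):=D'[f^\e](u,v,w)+\chi\bigl\{(j+2f^\e(u))VW+\Phi[f^{-\e}-f^\e](V,W)\bigr\}.
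\end{equation}
The function $D_{n,k}[f]$ vanishes on $S$ and does not change if a constant is added to $f$. It is invariant under the reflection of $y$ and $z$. It is also invariant under the simultaneous reflection of $x$, $y$ and $f$.

\begin{proposition}\label{prop:meandual}
The function $D_{n,k}[f]+f(x)\rho_n(y)\rho_k(z)$ is a pair sum. If $f\in\mathcal M$, then $D_{n,k}[f]\ge0$.
\end{proposition}
\begin{proof}
Write $D=D_{n,k}[f]$. We show that
\[
E:=D+f(x)YZ-\Phi[f](Y,Z)
\]
is a function of $(x,y)$ plus a function of $(x,z)$. This is clear if $\min(n,k)=-1$. Otherwise, add a constant to $f$ so that $f(x)=\e(j/2+f^\e(u))$; this does not change $E$. Modulo functions of $y$ alone and of $z$ alone, $4YZ$ equals $\e_2\e_3VW$, and $4\Phi[f](Y,Z)$ equals
\[
4\int_{1/2}^Y\!\int_{1/2}^Zf(s*t)\,dt\,ds=\tfrac j2VW+\Phi[f^{\e_2\e_3}](V,W).
\]
After these substitutions, $4E$ becomes $D'[f^\e](u,v,w)+f^\e(u)VW-\Phi[f^\e](V,W)$ at both even and odd points. By induction, this has the required form.

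Now let $f\in\mathcal M$, and let $\bar f$ be the function equal on each $J_i$ to the average of $f$ over $J_i$. We prove the following two inequalities together, by induction on $\min(n,k)$:
\begin{equation}\label{two}
\text{(a)}\ \ D\ge0,\qquad\qquad\text{(b)}\ \ D+2\bigl(f(x)-f(0)\bigr)YZ\ge\Psi:=\Phi[f-\bar f](Y,Z).
\end{equation}
If $\min(n,k)\le0$, then $Y$ or $Z$ lies in $\{0,1\}$. In this case $\Psi=0$ by \eqref{Phi1}, and (b) follows from (a). In particular, both hold when $\min(n,k)=-1$.

\emph{Proof of (a).} At even points this is the induction hypothesis. At odd points, (b) for $f^\e$ gives
\[
4D\ge\Phi[\psi](V,W),\qquad\psi:=j+f^{-\e}-\overline{f^\e}.
\]
The function $\psi$ is nondecreasing on each $J_i$. Condition \eqref{mean} for $I=(0,1)$ says precisely that
\begin{equation}\label{meanfold}
\Bigl|\int_{2^{-i}}^1(f^+-f^-)\Bigr|\le(1-2^{-i})\,j,\qquad i\ge1 .
\end{equation}
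So Lemma~\ref{lem:Phi}(ii) applies, and $D\ge0$.

\emph{Proof of (b) for $n,k\ge1$.} Both $D$ and $\Psi$ are invariant under the reflection of $y$ and $z$. If $\e_2=\e_3=+$, this reflection does not increase $YZ$. The roles of $(y,n)$ and $(z,k)$ are symmetric. Thus two cases remain.

\emph{Case 1: $\e_2=-$, $\e_3=+$.} By \eqref{Phi2},
\[
4\Psi=\Phi[f_L-\overline{f_L}](2Y,2Z-1).
\]
If $\e=+$, then $f_L-\overline{f_L}\le f(x)-f(0)$. Hence $\Psi\le(f(x)-f(0))YZ$, and (b) follows from (a).

If $\e=-$, the point is even. Since $f^-$ is the reflection of $f_L$,
\[
4D=D'[f^-](1-2x,1-2y,2z-1)=D'[f_L](2x,2y,2z-1).
\]
Now (b) follows from (b) for $f_L$, because $2Y(2Z-1)\le4YZ$.

\emph{Case 2: $\e_2=\e_3=-$.} Here $4YZ=(1-V)(1-W)$. Put $M^\pm=\int f^\pm\ge0$. By \eqref{Phi2} and \eqref{Phi1},
\[
4\Psi=\Phi[f^+-M^+](1-V,1-W)=\Phi[f^+-M^+](V,W).
\]
If $\e=+$, the point is even, and $4D=D'[f^+](u,v,w)=D'[f^+](u,1-v,1-w)$. Apply (a), already proved for $D_{n,k}[f]$, at an odd point with $\e=+$ and folded coordinates $(u,1-v,1-w)$. This gives
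\begin{align*}
4D&\ge\Phi[f^+-f^-](1-V,1-W)-4YZ\bigl(j+2f^+(u)\bigr)\\
&\ge4\Psi-4YZ\bigl(j+2f^+(u)+f^-(1)\bigr).
\end{align*}
Since $f(x)-f(0)=f^+(u)+j+f^-(1)$, we obtain (b).

If $\e=-$, the point is odd. By \eqref{rec2} and $D'[f^-]\ge0$,
\[
4(D-\Psi)\ge(j+M^+-M^-)VW+2f^-(u)VW-\Phi[f^--M^-](V,W).
\]
The first term is nonnegative, as we see by letting $i\to\infty$ in \eqref{meanfold}. Put $\tau=\min\{VW,(1-V)(1-W)\}$. By \eqref{Phi1}, $\Phi[f^--M^-](V,W)\le f^-(1)\tau$. Since $f(x)-f(0)=f^-(1)-f^-(u)$, we get
\[
4(D-\Psi)+8\bigl(f(x)-f(0)\bigr)YZ\ge2f^-(u)\tau-f^-(1)\tau+2\bigl(f^-(1)-f^-(u)\bigr)\tau\ge0 .
\]
This proves \eqref{two}.
\end{proof}

\section{Monge--Kantorovich Problem with Arbitrary Monotone Functions}\label{sec:all}
Denote the centered third-order moment by
\[
T(\pi):=\int\Bigl(f(x)-\int f\Bigr)\Bigl(g(y)-\int g\Bigr)\Bigl(h(z)-\int h\Bigr)\,d\pi .
\]
It differs from the cost in \eqref{problem} by a quantity independent of $\pi$. Put
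\[
\kappa_0:=1-\max_{0\le t\le1}\frac{8t(1-t)}{(1+t)^2(3-t)}=0.6221\ldots
\]
The maximum is attained at the real root $t_0=0.3741\ldots$ of $t^3-3t^2+9t-3$.

\begin{theorem}\label{thm:all}
For all bounded nondecreasing $f,g,h$,
\[
T(\pi_S)\le\sup_{\pi\in\PP}T(\pi)\le\kappa_0^{-1}\,T(\pi_S).
\]
The second inequality is an equality for $f=g=h=\mathbf 1_{(1-p,1)}$ with $p=(1+t_0)/4$.
\end{theorem}
\begin{proof}
We must show that $T(\pi_S)\ge\kappa_0T(\pi)$ for every $\pi\in\PP$. Both sides are trilinear in $df,dg,dh$, so we may assume that $f,g,h$ are unit steps. Up to an additive constant, a unit step is either the indicator of an interval $(1-p,1)$ or minus the indicator of an interval $(0,p)$, with $p\le\frac12$. Let $P$ be the product of the three intervals so obtained, and let $p\le q\le r\le\frac12$ be their lengths. By pairwise independence, $T(\pi)=\pm(\pi(P)-pqr)$. The sign is $+$ if the points of $P$ are even and $-$ if they are odd.

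In the odd case $\pi_S(P)=0$, so $T(\pi_S)=pqr\ge T(\pi)$. In the even case $T(\pi)\le pq(1-r)$. Reflecting the variables, we find
\[
T(\pi_S)=pq(1-r)-d,\qquad d:=\lambda^2\{x<p,\ y<q,\ x\oplus y>r\}.
\]
It remains to prove $d\le(1-\kappa_0)\,pq(1-r)$.

Write $r=\ell(1+t)$, where $\ell\le\frac14$ is a power of $2$ and $0<t\le1$. If $q\le\ell$, then $d=0$. Otherwise put $q'=q/\ell-1$ and $p'=\max(p/\ell-1,0)$, so that $0\le p'\le q'\le t$. The inequality $x\oplus y>r$ forces exactly one of $x,y$ to exceed $\ell$. The part with $x>\ell$ has measure $\ell^2p'(1-t)$. The part with $y>\ell$ has measure at most $\min(p,\ell)\,\ell q'(1-t)$, by Lemma~\ref{lem:Phi}(i) applied after rescaling to $\phi=\mathbf 1_{(1-t,1)}$. Hence
\[
\frac d{pq}\le(1-t)\,\frac{p'+q'}{(1+p')(1+q')}\le\frac{2t(1-t)}{(1+t)^2},
\]
because the middle fraction is nondecreasing in $p'$ and in $q'$ on $[0,1]$. Together with $1-r\ge(3-t)/4$, this proves the bound.

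For $p=q=r=(1+t_0)/4$, all the estimates of $d$ are equalities. The value $T(\pi)=p^2(1-p)$ is also attained. Indeed, take three events that occur all together with probability $p^2$, each alone with probability $p(1-p)$, and not at all with probability $(1-p)(1-2p)$. They are pairwise independent, and their law lifts to an element of $\PP$.
\end{proof}

\begin{remark}
Neither \eqref{gap} nor \eqref{mean} is necessary for the cost $f(x)f(y)f(z)$. The function $f=\mathbf 1_{(3/4,1)}$ violates both, yet $\pi_S$ attains the obvious upper bound $\frac1{16}$. We do not know whether $\pi_S$ is optimal for all $f,g,h\in\mathcal M$. By Theorem~\ref{thm:mean}, any class that contains the function $x$ and can replace $\mathcal G$ in Theorem~\ref{thm:gap} is contained in $\mathcal M$.
\end{remark}

\end{document}
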